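# Learning a Personalized Two-sided Dose Interval from Within: Sharp Exponents for Linear and Pairwise Bounds with Near-uniform Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized dose interval contains the doses at which a patient has a favorable outcome with probability at least $\alpha$. Estimators based on positivity need a constant fraction of patients to be dosed outside this interval. We ask how well it can be learned in a sequential trial of $N$ patients when at most $V$ out-of-range doses are allowed in expectation. The dose-probability curve may depend irregularly on the covariates. It is $L$-Lipschitz in the dose and has absolute slope at least $\lambda$ on a sufficiently short range around each bound. The $d$ covariates have a density within a constant factor of uniform.

Let $\kappa=L/\lambda$. For linear bounds, with $V$ at least a power of $N$ and $\log^3N\ll d\le\sqrt V$, we prove that the minimax excess risk is $d/(N^{1-\gamma}V^{\gamma})$ up to a factor $N^{o(1)}$, where $\gamma=\{(\kappa-1)/(\kappa+1)\}^2$. For bounds with pairwise interactions and $d=N^{o(1)}$, the exponent is $\gamma=1-1/\kappa$. The polynomial cost of in-range dosing disappears if the curves have bounded second derivatives, or if $d$ is fixed and the bounds are Hölder functions of continuous covariates. The optimal design uses hypercontractivity to turn dose limits that hold for most patients into limits that hold for nearly all of them. It is not computationally efficient.

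## 1 Introduction

Many treatments work only within a window of doses, and the window differs between patients. With warfarin, for example, too little leaves the patient at risk of clotting and too much causes bleeding. The probability dose interval (PDI) describes this window as the set of doses at which a favorable outcome has conditional probability at least $\alpha$ (Chen et al., 2022). Park et al. (2023) estimate both bounds of the PDI from observational data by minimizing a doubly-robust loss. For bounds of smoothness $\beta$, they report an excess risk of order $N^{-\beta/(2\beta+d)}$ plus a product of nuisance errors, and they leave high-dimensional covariates and online learning as open directions.

The online problem exposes a tension in the framework. A PDI is meant to keep patients away from doses outside it, whereas the positivity condition used to learn it requires such doses to be given at a constant rate. Some out-of-range dosing must be expected at the start, because in a two-sided problem even the lowest dose is unacceptable. The question is whether it must continue. Can an interval be refined by a trial that follows its own recommendations, and at what cost?

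The difficulty is that a direct method models the bounds and leaves the dose-probability curve unspecified. Doses on both sides of a bound locate it through a change of sign. Doses on one side reveal only how far the success probability exceeds $\alpha$. If the slope of the curve lies between $\lambda$ and $L$, this determines the distance to the bound only up to the factor $\kappa=L/\lambda$.

This paper shows that $\kappa$, which ordinarily affects only constants, determines the rate. Suppose that the covariates are near-uniform and that their number exceeds a multiple of $\log^3N$. Under the conditions of Corollary 3, a trial with $N$ patients and $V$ out-of-range doses has effective sample size

$$N^{1-\gamma}V^{\gamma},\qquad \gamma=\begin{cases}\{(\kappa-1)/(\kappa+1)\}^2&\text{for linear bounds,}\\ 1-1/\kappa&\text{for bounds with pairwise interactions,}\end{cases}$$

up to a factor $N^{o(1)}$. The lower bound covers every adaptive design. For interactions of any fixed order we obtain an exponent below one, although our two bounds no longer match. We also show that the exponent can be arbitrarily close to one for unrestricted covariate laws. It is arbitrarily close to zero for curves with bounded second derivatives and near-uniform covariates.

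The closest earlier work is that of Anbar (1977), who modified the Robbins–Monro procedure so that it overshoots a scalar root only finitely often. We study a version of that problem with covariates. Escalation with overdose control (Babb et al., 1998) pursues the same goal under a parametric toxicity model. Safe exploration methods allow multivariate inputs, but assume a linear or kernel model for the response surface or a known dose-response function (Sui et al., 2015; Amani et al., 2019; Camilleri et al., 2022; Losalka and Scarlett, 2023; Dragazis and Pacchiano, 2026). Castro and Nowak (2008) model only the boundary, as we do, but sample freely on both sides of it. Our slope condition resembles the gap-adjusted misspecification of Liu et al. (2023), whose analysis has no safety constraint and requires the misspecification to shrink with the dimension. To our knowledge, the trade-off above has not been identified before.

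## 2 Preliminary

Patients $i=1,\dots,N$ arrive with independent covariates $X_i\sim P$. A *design* chooses a dose $A_i\in[0,1]$ from $X_i$, the earlier data and a random seed. It then observes $R_i\sim\mathrm{Bernoulli}\{\mu(A_i,X_i)\}$, the indicator of a favorable outcome. The unknown measurable function $\mu$ is the dose-probability curve. For fixed $\alpha\in(0,1)$, the PDI is $I(x)=\{a:\mu(a,x)\ge\alpha\}$. A dose is *out of range* if $A_i\notin I(X_i)$.

**Assumption 1 (Near-uniform covariates).** The covariate space $\mathcal X$ is a product of $d$ factors, each equal to $\{-1,1\}$ or $[-1,1]$. If $Q$ is the uniform law on $\mathcal X$, then $1/M\le dP/dQ\le M$.

**Assumption 2 (Hormesis and slopes).** There are known constants $b>0$ and $0<\lambda<L$ such that the following hold for every $x$.

- $I(x)=[f_L(x),f_U(x)]$, where $b\le f_L$ and $f_L+2b\le f_U\le1-b$.
- $\mu(\cdot,x)$ is $L$-Lipschitz.
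- Almost everywhere, $\partial_a\mu\ge\lambda$ on $[f_L-b,f_L+b]$ and $\partial_a\mu\le-\lambda$ on $[f_U-b,f_U+b]$.
- Outside these two neighborhoods, $|\mu-\alpha|\ge\lambda b$.

**Assumption 3 (Interactions of order $k$).** The bounds $f_L$ and $f_U$ belong to $\mathcal F_k$, the span of the monomials $x_\nu=\prod_{j\in\nu}x_j$ with $\nu\subseteq\{1,\dots,d\}$ and $|\nu|\le k$. We write $D=\dim\mathcal F_k$.

Assumption 2 is a quantitative form of Assumptions 4–5 and condition (RC6) of Park et al. (2023). Its last requirement is automatic for unimodal curves. It does not require $\mu$ to be continuous in $x$. The next assumption is optional, since it always holds with $\omega=L/\lambda$.

**Assumption 4 (Limited bending).** There is a known $\omega>1$ such that, for every $x$ and on each of the two neighborhoods, $\operatorname{ess\,sup}|\partial_a\mu|\le\omega\operatorname{ess\,inf}|\partial_a\mu|$.

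Put

$$\kappa=\min(L/\lambda,\ \omega^2),\qquad r=\frac{\kappa-1}{\kappa+1},$$

so that $\kappa=L/\lambda$ when Assumption 4 is not imposed.

The excess risk of a rule $\widehat I=[\widehat f_L,\widehat f_U]\cap[0,1]$ is

$$\mathcal E(\widehat I)=\mathrm E_P\int_{\widehat I(X)\,\triangle\,I(X)}|\mu(a,X)-\alpha|\,da .$$

For ordered bounds this is the excess risk of Park et al. (2023). We regard a crossed pair as an empty interval.

Lastly, $\|\cdot\|_p$ is the $L_p(Q)$ norm, $\ell=3\log N$, and $\operatorname{clip}(z;u,v)$ is the point of $[u,v]$ nearest to $z$. The positive constants $c$ and $C$ may depend on the fixed parameters of a statement, but not on $N$, $V$ or $d$. Throughout, $N$ is sufficiently large.

## 3 Methodology

We describe the method for the lower bound. The upper bound is treated by replacing $a$ with $1-a$. The *slack* of a dosing rule $a:\mathcal X\to[0,1]$ is $s=a-f_L$.

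### 3.1 Source of the Exponent

The following calculation is only motivation. Suppose that the error in a linear estimate of $f_L$ is $\varepsilon Z$, where $Z$ is approximately standard normal across patients. Dosing at distance $K\varepsilon$ inside the estimate puts a fraction of about $e^{-K^2/2}$ of the patients out of range.

Differences in slope can conceal the error completely for patients with $|Z|\le rK$. Only a fraction of about $e^{-r^2K^2/2}$ is then informative. Setting the first fraction equal to $V/N$ leaves $N^{1-r^2}V^{r^2}$ informative patients.

To attain this rate, a design must convert limits that fail with probability $q$ into limits that fail with probability about $q^{1/r^2}$. It must do so without knowing the direction of its error.

### 3.2 Estimation of the Slack

Let

$$H=6(9\ell)^{k/2},\qquad \varepsilon_0=\frac{\min(b,1/L)}{24H}.$$

Fix a rule $a$ and a scale $\varepsilon\le\varepsilon_0$, and put $S=6H\varepsilon$. Each of $n$ patients receives dose $a(X_i)$ or $\min\{a(X_i)+S,1\}$ according to a fair coin. Record $Y_i=(2(R_i-\alpha),0)$ in the first case and $Y_i=(0,2(R_i-\alpha))$ in the second. Then $y(x)=\mathrm E(Y_i\mid X_i=x)$ lists the values of $\mu-\alpha$ at the two doses.

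If $|s(x)|\le3S$, both doses are within $b$ of $f_L(x)$. Hence $y(x)\in\Gamma(s(x))$, where

$$\Gamma(s)=\{(sh,\ sh+Sg):\ g,h\in[\lambda,L],\ g\le\omega h,\ h\le\omega g\}.$$

Here $h$ and $g$ are average slopes, and $\Gamma(s)$ is compact and convex.

The function $y$ may be too irregular to estimate. We instead find a function that is approximately *compatible* with the true slack, using a quadratic version of the prediction market of Appel and Kosoy (2025).

Let $\mathcal N\subset\mathcal F_k$ consist of the polynomials whose coefficients are multiples of $1/(DN)$ in $[-3^k,3^k]$. Let $\mathbb B$ be the closed disc of radius 2 about the origin. For $f\in\mathcal N$, put

$$\mathcal C_f(x)=\begin{cases}\Gamma(a(x)-f(x))&\text{if }|a(x)-f(x)|\le2S,\\ \mathbb B&\text{otherwise.}\end{cases}$$

All these sets lie in $\mathbb B$. Starting from weights $\pi_1(f)=1$, define

$$\widehat y_i(x)\in\operatorname*{arg\,min}_{z\in\mathbb B}\sum_{f}\pi_i(f)\operatorname{dist}\{z,\mathcal C_f(x)\}^2,\qquad \Delta_{i,f}(x)=\operatorname{proj}_{\mathcal C_f(x)}\widehat y_i(x)-\widehat y_i(x),$$

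$$\pi_{i+1}(f)=\pi_i(f)\Big\{1+\tfrac1{64}\big\langle\Delta_{i,f}(X_i),\,Y_i-\widehat y_i(X_i)\big\rangle\Big\}.$$

Ties are broken by smallest norm. With $\widehat y=n^{-1}\sum_i\widehat y_i$, the slack estimate is $\widehat s=\Phi(\widehat y)$, where

$$\Phi(z)=\operatorname{clip}\Big(\frac{z_1}{\min\{L,\omega g(z)\}};0,S\Big),\qquad g(z)=\operatorname{clip}\Big(\frac{z_2-z_1}{S};\lambda,L\Big).$$

Its error is measured by

$$\xi(x)=\operatorname{dist}\{s(x),[\widehat s(x),\kappa\widehat s(x)]\}.$$

### 3.3 Extrapolation via Hypercontractivity

For each $\rho\in[-1,1]$ there is a $Q$-preserving Markov operator $T_\rho$ such that

$$T_\rho x_\nu=\rho^{|\nu|}x_\nu,\qquad \|T_\rho f\|_q\le\|f\|_p\quad\text{if }1<p\le q\text{ and }\rho^2(q-1)\le p-1. \tag{1}$$

Appendix A.1 gives the construction. Define

$$\overline\gamma_k=\Big\{\cosh\Big(\frac1k\operatorname{arccosh}\frac1r\Big)\Big\}^{-2}.$$

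Fix $\gamma\in(\overline\gamma_k,1)$ and $\rho>0$ with $\overline\gamma_k<\rho^2<\gamma$. Let $\rho_j=\rho\cos(j\pi/k)$ for $0\le j\le k$. Let $w_j$ be the Lagrange weights that evaluate a polynomial of degree at most $k$ at 1 from its values at these nodes.

The weight $w_j$ has sign $(-1)^j$. Interpolating the Chebyshev polynomial therefore gives

$$W:=\sum_j|w_j|=\cosh\{k\operatorname{arccosh}(1/\rho)\}\in(1,1/r).$$

Put

$$\mathcal K=\sum_jw_jT_{\rho_j},\qquad |\mathcal K|=\sum_j|w_j|T_{\rho_j},\qquad \tau=\frac{(\kappa+1)-W(\kappa-1)}{8\kappa}\in(0,1/4).$$

By (1), $\mathcal Kf=f$ for every $f\in\mathcal F_k$.

The slack estimate places $f_L$ approximately in the band $[a-\kappa\widehat s,\ a-\widehat s]$. We extrapolate this band to

$$\widetilde a=\mathcal K\Big(a-\frac{\kappa+1}2\widehat s\Big)+|\mathcal K|\Big(\frac{\kappa-1}2\widehat s\Big)+\tau\varepsilon. \tag{2}$$

Let $\varepsilon'=(1-\tau)\varepsilon$, and let $\widehat f$ be an $L_1(Q)$ projection of $\widetilde a$ onto $\mathcal F_k$. The updated rule $a'$ is obtained by clipping $\widetilde a$ first to $[\widehat f-H\varepsilon',\widehat f+H\varepsilon']$ and then to $[0,1]$.

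### 3.4 The Design

**Algorithm 1.** Take $C_1$ from Lemma 4.2 and a sufficiently large constant $C_2$. Put $\eta=V/(N\ell^{C_1})$, and run the following steps until $N$ patients have been treated.

1. *Pilot.* Give uniform doses to $n_*=\lceil D\ell^{C_2}\rceil$ patients. Minimize $\sum_i(\alpha-R_i)\mathbb 1\{f(X_i)\le A_i\le g(X_i)\}$ over $(f,g)\in\mathcal N^2$. Set $a_L=\operatorname{clip}(f+\varepsilon_0/2;0,1)$ and $a_U=\operatorname{clip}(g-\varepsilon_0/2;0,1)$.
2. *Epochs $m=0,1,\dots$.* Put $\varepsilon_m=(1-\tau)^m\varepsilon_0$ and $n_m=\lceil D\ell^{C_1+2}\eta^{-\gamma}\varepsilon_m^{-2}\rceil$. Recommend $\widehat I_i=[a_L,a_U]$ to the next $2n_m$ patients. Use $n_m$ of them for each bound as in Section 3.2, and then update both rules as in Section 3.3.

During the pilot we set $\widehat I_i=[0,1]$. The design does not need to know $P$.

## 4 Theoretical Properties

We first state the guarantees for the two steps of an epoch. Call a rule *$\varepsilon$-good* if its slack satisfies

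$$\|s\|_1\le\varepsilon,\qquad\|s\|_\ell\le2H\varepsilon,\qquad Q(s<0)\le\eta.$$

**Lemma 4.1.** *Suppose that Assumptions 1–4 hold, $D\le N$, $n\le N$ and $1/N\le\varepsilon\le\varepsilon_0$. With probability at least $1-N^{-3}$,*

$$\mathrm E_Q[\xi^2\mathbb 1\{0\le s\le S\}]\le CD\ell/n.$$

**Lemma 4.2.** *Under Assumptions 1–4, there is a constant $C_1\ge1$ with the following property. Suppose that $2N^{-3}\le\eta\le\ell^{-C_1}$, that $a$ is $\varepsilon$-good, and that*

$$\mathrm E_Q[\xi^2\mathbb 1\{0\le s\le S\}]\le\varepsilon^2\eta^\gamma\ell^{-C_1}.$$

*Then $a'$ is $(1-\tau)\varepsilon$-good.*

Lemma 4.2 is the main step. Markov's inequality alone would require a mean squared error of order $\varepsilon^2\eta$ to keep the out-of-range probability below $\eta$. Extrapolation needs only order $\varepsilon^2\eta^\gamma$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and fix $\gamma\in(\overline\gamma_k,1)$. For every $V\in[1/N,N]$, Algorithm 1 has a pilot of at most $D\log^CN$ patients and satisfies the following.*

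*(i) After the pilot, the expected number of patients for whom $A_i\in\widehat I_i(X_i)\subseteq I(X_i)$ fails is at most $V$.*

*(ii) The cumulative regret and the final excess risk satisfy*

$$\mathrm E\sum_{i=1}^N\mathcal E(\widehat I_i)\le D(\log N)^C\Big(\frac NV\Big)^\gamma,\qquad \mathrm E\,\mathcal E(\widehat I_N)\le\frac{D(\log N)^C}{N^{1-\gamma}V^\gamma}.$$

The budget $V$ may be smaller than one. In that case, with probability at least $1-V$, no patient after the pilot is dosed out of range or given an invalid interval.

For the converse, define

$$\underline\gamma_k=r_k^{2/k},\qquad r_k=\begin{cases}r&k\text{ odd},\\ 1-1/\kappa&k\text{ even}.\end{cases}$$

**Theorem 2.** *Let $\kappa=L/\lambda$ and suppose that*

$$Lb\le\min\{\alpha/2,\ (1-\alpha)/2,\ \lambda/9\}. \tag{3}$$

*Fix any $P$ satisfying Assumption 1, with all covariates binary if $k\ge3$, and fix $\gamma\in(0,\underline\gamma_k)$. Let $d\ge C\log^3N$ and $V\in[1/N,N]$. Suppose that a design gives at most $V$ out-of-range doses in expectation for every $\mu$ satisfying Assumptions 2–3. Then every estimator $\widehat I$ based on this design satisfies*

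$$\sup_\mu\mathrm E\,\mathcal E(\widehat I)\ge c\min\Big\{d^{-k},\ \frac{d}{N^{1-\gamma}V^\gamma\log^2N}\Big\}.$$

The curves used in the proof are unimodal, and the bound holds even if $P$ and $f_U$ are known. Applying it to the recommendation at a random time gives $N$ times this bound for the cumulative regret.

The two exponents agree for $k=1$ and $k=2$:

$$\overline\gamma_1=r^2=\underline\gamma_1,\qquad \overline\gamma_2=\frac{2r}{1+r}=1-\frac1\kappa=\underline\gamma_2.$$

Let $\mathfrak M(N,V)$ be the minimax expected excess risk under Assumptions 2–3. The infimum is over designs with at most $V$ expected out-of-range doses for every $\mu$, including those in any pilot.

**Corollary 3.** *Suppose that Assumption 1 and (3) hold, $\kappa=L/\lambda$, $d/\log^3N\to\infty$, and $N^{v}\le V\le N$ for a fixed $v>0$. Then*

$$\mathfrak M(N,V)=\frac{d\cdot N^{o(1)}}{N^{1-\gamma}V^{\gamma}},\qquad \gamma=\begin{cases}\big(\frac{\kappa-1}{\kappa+1}\big)^2&\text{if }k=1\text{ and }d\le\sqrt V,\\[2pt] 1-\frac1\kappa&\text{if }k=2\text{ and }d=N^{o(1)}.\end{cases}$$

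For example, let the slope be known within a factor of three. The effective sample size is then $N^{3/4}V^{1/4}$ for linear bounds, and $N^{1/3}V^{2/3}$ once pairwise interactions are allowed.

**Remark 1 (Smooth curves).** Suppose also that $|\partial_a^2\mu|\le B$ near the bounds, with $B$ known. Assumption 2 remains true when $b$ is decreased, and Assumption 4 holds with $\omega=1+2Bb/\lambda$. Since $\overline\gamma_k\to0$ as $\kappa\to1$, Theorem 1 then holds for every $\gamma>0$. Differences in slope between patients therefore carry no polynomial cost by themselves. The cost requires that an individual curve can bend close to its bound.

**Remark 2 (Less structure).** Keep (3), let $V=N^v$ with $0<v\le1$, and fix any $\gamma<1$. Choose $k$ with $\underline\gamma_k>\gamma$, and take $d=\lceil\log^4N\rceil$ uniform binary covariates. Theorem 2 gives a risk of at least $N^{\gamma-1}V^{-\gamma}$. This has two consequences.

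First, regard the monomials $x_\nu$ as the covariates. The same lower bound then holds for *linear* bounds in polylogarithmic dimension, under a covariate law violating Assumption 1.

Second, it holds for bounds in the radius-2 ball of the reproducing kernel Hilbert space of $\exp\{-\|x-x'\|^2/(2d)\}$. This is the Gaussian kernel at the median-heuristic scale recommended by Park et al. (2023). Indeed, the kernel equals $\prod_j(1-u+ux_jx_j')$ with $u=(1-e^{-2/d})/2$. The constant 1 thus has squared norm at most $e$, and $f\in\mathcal F_k$ has squared norm at most $Cd^k\|f\|_2^2$. The bounds constructed in Appendix B.4 therefore lie in the ball for large $N$.

In both settings, the in-range patients cannot improve on the rate $1/V$ by any fixed power of $N$.

The last result shows that the cost also requires a growing dimension.

**Theorem 4.** *Let $d$ be fixed and $\mathcal X=[-1,1]^d$. Suppose that Assumptions 1–2 hold and that $f_L,f_U$ lie in a known Hölder ball of smoothness $\beta>0$. There is a design with a pilot of $C\log N$ patients such that, with probability at least $1-1/N$, no later dose is out of range, $\widehat I(x)\subseteq I(x)$ for all $x$, and*

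$$\mathcal E(\widehat I)\le C\,(\log N/N)^{2\beta/(2\beta+d)}.$$

*Here $C$ may depend on $d$ and on the ball.*

Up to logarithms, this is the rate of Castro and Nowak (2008) for unconstrained active learning. It is the square of the leading rate in Park et al. (2023), although their data are observational and their smoothness class is larger.

## 5 Concluding Remarks

For near-uniform covariates and bounds with interactions of fixed order, a PDI can be learned at a polynomial rate by a trial that stays inside it after a pilot. For linear and pairwise bounds in the regimes of Corollary 3, the exchange rate between accuracy and out-of-range doses is an explicit function of the two slope constants.

Several questions remain open. For $k\ge3$, we only bracket the exponent, and the lower bound $\underline\gamma_k$ is proved for binary covariates. For $k=2$, we have not determined the power of $d$. Algorithm 1 needs the slope constants as inputs and keeps exponentially many weights, so it establishes what is statistically possible and we report no numerical study. Whether a polynomial-time design attains the same exponents is unknown to us.

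# Appendix

## A Details of the Main Paper

### A.1 The Operators $T_\rho$

On a binary coordinate, $T_\rho$ multiplies the coordinate by an independent sign with mean $\rho$. Inequality (1) is then the theorem of Bonami (1970) and Beckner (1975).

For a continuous coordinate, we use the theorem of Mueller and Weissler (1982). It states that the heat semigroup $e^{t\Delta}$ on the unit sphere $\mathbb S^n$ is a contraction from $L_p$ to $L_q$ when $e^{-2nt}(q-1)\le p-1$. On $\mathbb S^2$, the first coordinate is uniform on $[-1,1]$. The semigroup preserves functions of that coordinate and multiplies the coordinate itself by $e^{-2t}$. Take $e^{-2t}=|\rho|$, and compose with a reflection if $\rho<0$. For $\rho=0$, take the expectation. The inequality passes to products by Minkowski's integral inequality.

The monomials $x_\nu$ are orthogonal under $Q$. Hence (1) gives, for $f\in\mathcal F_k$ and $q\ge2$,

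$$\|f\|_q\le(q-1)^{k/2}\|f\|_2,\qquad\|f\|_2\le3^k\|f\|_1. \tag{4}$$

The second inequality follows from the first with $q=4$ and from $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$.

Since $\|x_\nu\|_2\ge3^{-k/2}$, the coefficients of $f_L$ and $f_U$ are at most $3^{k/2}$ in absolute value. Each bound is therefore within $1/N$ of $\mathcal N$ in supremum norm. Also, $\log|\mathcal N|\le CD\ell$ when $D\le N$.

### A.2 Excess Risk and Errors in the Bounds

Fix $x$ and real numbers $f,g$, and put $J=[f,g]\cap[0,1]$. Then

$$\frac\lambda2\min(|f-f_L|,b)^2\le\int_{J\triangle I}|\mu-\alpha|\,da\le\frac L2\{(f-f_L)^2+(g-f_U)^2\}. \tag{5}$$

For the upper bound, every point of $J\triangle I$ lies between $f$ and $f_L$ or between $g$ and $f_U$.

For the lower bound, put $u=\min(|f-f_L|,b)$. If $f>f_L$ or $g<f_L$, then $J\triangle I$ contains $(f_L,f_L+u)$. Otherwise it contains $(f_L-u,f_L)$. On either interval $|\mu-\alpha|\ge\lambda|a-f_L|$. The same lower bound holds with $|g-f_U|$ in place of $|f-f_L|$.

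## B Proof

### B.1 Proof of Lemma 4.1

Choose $f^\circ\in\mathcal N$ within $1/N$ of $f_L$. The Hausdorff distance between $\Gamma(s)$ and $\Gamma(s')$ is at most $2L|s-s'|$. Moreover, $|a-f^\circ|\le2S$ implies $|s|\le3S$. Hence

$$\operatorname{dist}\{y(x),\mathcal C_{f^\circ}(x)\}\le\zeta:=2L/N\quad\text{for all }x.$$

**The total weight is conserved.** Projection onto $\mathbb B$ does not increase the distance to any $\mathcal C_f(x)$. Thus $\widehat y_i(x)$ is also an unconstrained minimizer, and its first-order condition is $\sum_f\pi_i(f)\Delta_{i,f}(x)=0$. The update therefore preserves $\sum_f\pi_i(f)$. Every update factor lies in $[3/4,5/4]$, so $0<\pi_i(f^\circ)\le|\mathcal N|$.

**Incompatible predictions increase the weight of $f^\circ$.** Write $\Delta=\Delta_{i,f^\circ}$ and $m_i=\mathrm E_P\|\Delta(X)\|^2$, and let $1+z_i$ be the update factor of $f^\circ$. The projection inequality gives

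$$\langle\Delta,y-\widehat y_i\rangle\ge\|\Delta\|^2-\zeta\|\Delta\|\ge(\|\Delta\|^2-\zeta^2)/2.$$

Given the past, it follows that $\mathrm Ez_i\ge(m_i-\zeta^2)/128$. Also $\mathrm Ez_i^2\le m_i/256$, because $\|Y_i-\widehat y_i\|\le4$. Since $(1+z)^{-1}\le1-z+4z^2/3$ for $|z|\le1/4$,

$$\mathrm E(1+z_i)^{-1}\le\exp(-m_i/384+\zeta^2/128).$$

Therefore $\pi_{n+1}(f^\circ)^{-1}\exp\{\sum_{i\le n}(m_i/384-\zeta^2/128)\}$ has expectation at most one. By Markov's inequality, with probability at least $1-N^{-3}$,

$$\sum_{i\le n}m_i\le384\log(N^3|\mathcal N|)+3n\zeta^2\le CD\ell.$$

Squared distance to a convex set is convex, so $\mathrm E_P\operatorname{dist}(\widehat y,\mathcal C_{f^\circ})^2\le CD\ell/n$.

**Compatibility controls $\xi$.** The map $\Phi$ is Lipschitz with a constant independent of $S$. To see this, rescale to $S=1$ and note that clipping $z_1$ to $[0,L]$ in the numerator does not change $\Phi$.

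If $0\le s\le S$ and $z\in\Gamma(s)$, then

$$\Phi(z)=\frac{sh}{\min(L,\omega g)}\in[s/\kappa,s],$$

because $\max(\lambda,g/\omega)\le h\le\min(L,\omega g)$. On $\{0\le s\le S\}$ we also have $|a-f^\circ|\le2S$. On this set, therefore,

$$\xi\le C\operatorname{dist}\{\widehat y,\Gamma(s)\}\le C\{\operatorname{dist}(\widehat y,\mathcal C_{f^\circ})+\zeta\}.$$

Assumption 1 completes the proof. ∎

### B.2 Proof of Lemma 4.2

Since $\rho^2<\gamma$, we can fix a constant $p\ge2$ with $\rho^2(p/\gamma-1)\le p-1$. By (1),

$$\big\||\mathcal K|\xi\big\|_{p/\gamma}\le W\|\xi\|_p. \tag{6}$$

**Moments of $\xi$.** Markov's inequality gives $Q(s>S)\le3^{-\ell}\le N^{-3}$. The complement of $\{0\le s\le S\}$ thus has measure at most $2\eta$. We have $\xi\le S$ on the set and $\xi\le|s|+S$ off it. By Hölder's inequality,

$$\mathrm E_Q\xi^p\le S^{p-2}\varepsilon^2\eta^\gamma\ell^{-C_1}+(2S)^p(2\eta)^{1-p/\ell}\le C(H\varepsilon)^p\eta^\gamma(\ell^{-C_1}+\eta^{1-\gamma}).$$

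The last step uses $\eta^{-p/\ell}\le e^p$. Since $H$ is a constant multiple of a power of $\ell$ and $\eta\le\ell^{-C_1}$, a sufficiently large $C_1$ gives

$$\|\xi\|_p\le\frac{\tau\varepsilon}{6W}\eta^{\gamma/p}. \tag{7}$$

**The extrapolated rule is rarely too low.** By the definition of $\xi$,

$$\Big|a-\frac{\kappa+1}2\widehat s-f_L\Big|\le\frac{\kappa-1}2\widehat s+\xi.$$

Because $\mathcal Kf_L=f_L$, equation (2) yields

$$\widetilde a-f_L\ge\tau\varepsilon-|\mathcal K|\xi. \tag{8}$$

Combining (6)–(8),

$$Q(\widetilde a<f_L)\le\{W\|\xi\|_p/(\tau\varepsilon)\}^{p/\gamma}\le\eta/2.$$

**Its slack is smaller.** Each $T_{\rho_j}$ preserves $Q$, and $\sum_jw_j=1$. Together with $\kappa\widehat s\ge s-\xi$, this gives

$$\mathrm E_Q(\widetilde a-f_L)=\mathrm E_Qs-4\tau\kappa\,\mathrm E_Q\widehat s+\tau\varepsilon\le(1-3\tau)\varepsilon+\|\xi\|_1.$$

By (8), the negative part of $\widetilde a-f_L$ has mean at most $W\|\xi\|_1$. Hence, by (7),

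$$\|\widetilde a-f_L\|_1\le(1-3\tau)\varepsilon+(1+2W)\|\xi\|_1\le(1-5\tau/2)\varepsilon.$$

**Clipping restores the moment bound.** The projection satisfies $\|\widehat f-f_L\|_1\le2\varepsilon'$. By (4), $\|\widehat f-f_L\|_\ell\le H\varepsilon'/3$. Consequently,

$$Q(|\widehat f-f_L|>H\varepsilon')\le N^{-3},\qquad \mathrm E_Q(|\widehat f-f_L|-H\varepsilon')_+\le H\varepsilon'N^{-3}\le\tau\varepsilon.$$

Clipping to an interval increases the distance to $f_L$ by at most the distance from $f_L$ to that interval. If the interval contains $f_L$, clipping cannot move a point from above $f_L$ to below it. Therefore

$$\|a'-f_L\|_1\le\varepsilon',\qquad\|a'-f_L\|_\ell\le2H\varepsilon',\qquad Q(a'<f_L)\le\eta/2+N^{-3}\le\eta.\qquad∎$$

### B.3 Proof of Theorem 1

If $N\le n_*$, then (i) is empty and (ii) follows from $\mathcal E\le1$. So assume $N>n_*$, which implies $D\le N$. For large $N$, the value of $\eta$ lies in the range required by Lemma 4.2.

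**The pilot.** The expected pilot loss of a pair exceeds that of $(f_L,f_U)$ by its excess risk. By Hoeffding's inequality and (5), with probability at least $1-N^{-3}$ the selected pair has excess risk at most $C(D\ell/n_*)^{1/2}$.

Let $e_0=f-f_L\in\mathcal F_k$. The Paley–Zygmund inequality and (4) give $Q(|e_0|\ge\|e_0\|_2/2)\ge c$. Thus (5) implies

$$\min(\|e_0\|_2/2,b)^2\le C(D\ell/n_*)^{1/2}.$$

For sufficiently large $C_2$, (4) now gives $\|e_0\|_\ell\le\varepsilon_0/6$. The initial slack then satisfies $\|s\|_\ell\le\varepsilon_0$ and $Q(s<0)\le3^{-\ell}\le\eta$. The same argument applies to the upper bound, so both initial rules are $\varepsilon_0$-good.

**The epochs.** A completed epoch has $n_m\le N$, and hence $\varepsilon_m\ge N^{-1/2}$. There are therefore at most $C\ell$ epochs. By the choice of $n_m$, Lemma 4.1 supplies the hypothesis of Lemma 4.2. By induction, both rules are $\varepsilon_m$-good in every epoch $m$, except with probability $C\ell N^{-3}$.

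**Proof of (i).** Given good rules, a new patient has both slacks in $[0,S]$ with probability at least $1-4M\eta$. Since $3S\le2b$, such a patient satisfies $A_i\in\widehat I_i(X_i)\subseteq I(X_i)$. The expected number of failures is at most

$$4M\eta N+C\ell N^{-2}\le V.$$

**Proof of (ii).** By (5), good rules have excess risk at most $CH^2\varepsilon_m^2$. Each epoch thus contributes at most $CH^2D\ell^{C_1+2}\eta^{-\gamma}$ to the regret. The pilot contributes at most $n_*$. This proves the first bound.

The second bound is trivial if $N<2n_*$. Otherwise, let the last patient belong to epoch $m$. Since the epoch lengths grow geometrically, $N/2\le Cn_m$. Hence $\varepsilon_m^2\le CD\ell^{C_1+2}\eta^{-\gamma}/N$, which proves the second bound. In both bounds the exceptional event contributes a term of smaller order. ∎

### B.4 Proof of Theorem 2

#### B.4.1 The alternatives

Put $\sigma^2=\mathrm E_Q\|X\|^2\in[d/3,d]$ and $t_*=\lceil2\sqrt{\log N}\rceil+14$. Define

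$$\mathcal G=\big\{x:\big|\|x\|^2/\sigma^2-1\big|\le t_*^{-2}\big\}.$$

Hoeffding's inequality and $d\ge C\log^3N$ give $P(\mathcal G^c)\le N^{-2}$.

For $v\in\{-1,1\}^d$, let $Z=Z_v(x)=\langle v,x\rangle/\sigma$. Put $\psi_v=Z^k$ if $k\ne2$, and $\psi_v=Z^2+2-\|x\|^2/\sigma^2$ if $k=2$. Under the hypotheses of the theorem, $\psi_v\in\mathcal F_k$. Moreover,

$$Z^k\le\psi_v\le Z^k+2\ \text{ on }\mathcal G,\qquad|\psi_v|\le Cd^{k/2}\ \text{ on }\mathcal X.$$

Let $\delta=\varepsilon\psi_v(x)$, where $\varepsilon\le cd^{-k/2}$ ensures $|\delta|\le b/2$ and $\varepsilon\le b$. Put $\bar\lambda=2\lambda L/(\lambda+L)$ for odd $k$, and $\bar\lambda=\lambda$ for even $k$. Define

$$h_\delta(u)=\operatorname{median}\{\lambda(u-\delta),\ \bar\lambda u,\ L(u-\delta)\},$$

$$\mu_v(a,x)=\alpha+\operatorname{clip}\big(\min\{h_\delta(a-1/3),\,L(2/3-a)\};\,-Lb,\,Lb\big).$$

Let $\mu_0$ be the curve with $\delta=0$.

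The function $h_\delta$ vanishes at $\delta$ and has slopes in $[\lambda,L]$. Thus $\mu_v$ is unimodal, with $f_L=1/3+\delta$ and $f_U=2/3$. By (3), the second argument of the minimum is at least $L/6\ge Lb$ within distance $b$ of $f_L$. The first is at least $\lambda/6\ge Lb$ within distance $b$ of $f_U$. Assumptions 2–3 follow.

All these curves take values in $[\alpha/2,(1+\alpha)/2]$, and $|\mu_v-\mu_0|\le L|\delta|$. Hence their Bernoulli divergence satisfies

$$\operatorname{kl}(\mu_v,\mu_0)\le C\varepsilon^2\psi_v^2\,\mathbb 1\{\mu_v\ne\mu_0\}\le C. \tag{9}$$

For $u>0$, we have $h_\delta(u)=\bar\lambda u=h_0(u)$ whenever

$$-(\bar\lambda/\lambda-1)u\le\delta\le(1-\bar\lambda/L)u.$$

For even $k$, $\delta\ge0$ on $\mathcal G$. In both cases, therefore,

$$\mu_v(1/3+u,x)=\mu_0(1/3+u,x)\quad\text{if }x\in\mathcal G\text{ and }|\delta|\le r_ku. \tag{10}$$

#### B.4.2 A subgroup cannot avoid the tails in many directions

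A design may choose different margins for different subgroups. The next lemma controls this freedom. It uses hypercontractivity in the manner of Kahn et al. (1988) and Klartag and Regev (2011).

Let $B\subseteq\mathcal G$ satisfy $P(B)\ge N^{-2}$. Call $v$ *typical* for $B$ if

$$\tfrac14\le e^{-t^2/2}\,\mathrm E_P(e^{tZ_v}\mid B)\le4\quad\text{for all integers }|t|\le t_*. \tag{11}$$

**Lemma B.1.** *The fraction of $v\in\{-1,1\}^d$ that are not typical for $B$ is at most $(4t_*+2)\exp(-cd/\log^2N)$.*

*Proof.* Fix $t$. Let $\mathcal V$ be the set of $v$ violating one specified side of (11), and suppose that it has uniform measure $\varpi>0$. Put

$$\phi(x)=\frac{\mathbb 1_B(x)}{P(B)}\,\frac{dP}{dQ}(x)\,e^{-t^2/2}\prod_j\cosh(tx_j/\sigma).$$

Since $z^2/2-z^4/12\le\log\cosh z\le z^2/2$, the factor $e^{-t^2/2}\prod_j\cosh(tx_j/\sigma)$ lies in $[1/2,2]$ on $\mathcal G$. Hence

$$\mathrm E_Q\phi\in[1/2,2],\qquad\|\phi\|_{\ell/(\ell-1)}\le2(MN^2)^{1/\ell}\le6.$$

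Let $g=\mathbb 1_{\mathcal V}/\varpi$, with Fourier–Walsh coefficients $\widehat g(\nu)$. The average over $\mathcal V$ of the middle expression in (11) equals $\mathrm E_Q(\phi G)$, where

$$G(x)=\sum_\nu\widehat g(\nu)\prod_{j\in\nu}\tanh(tx_j/\sigma).$$

This average differs from $\mathrm E_Q\phi$ by at least $1/4$. Hölder's inequality gives $\|G-1\|_\ell\ge1/24$.

On the other hand, put $\theta=\ell t_*^2/\sigma^2\le1$. Under $Q$, the signs of the coordinates are independent and uniform given their absolute values. Apply (1) to these signs, and then to $g$ on the cube of directions. This gives

$$\|G-1\|_\ell^2\le\sum_{\nu\ne\varnothing}\theta^{|\nu|}\widehat g(\nu)^2=\|T_{\sqrt\theta}\,g\|_2^2-1\le\|g\|_{1+\theta}^2-1\le\varpi^{-2\theta}-1.$$

Thus $\varpi\le e^{-c/\theta}\le\exp(-cd/\log^2N)$. A union bound over $t$ and the two sides finishes the proof. ∎

If $v$ is typical for $B$, then for every integer $0\le t\le t_*-6$,

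$$P(Z>t\mid B)\ge\tfrac18e^{-(t+10)^2/2}, \tag{12}$$

$$\mathrm E_P[\psi_v^2\mathbb 1\{|Z|>t-2\}\mid B]\le Ce^{-t^2/2+3t}, \tag{13}$$

$$P(|Z|\le3\mid B)\ge1/2. \tag{14}$$

To prove (12), tilt the conditional law by $e^{t'Z}$ with $t'=t+5$. By (11), both $e^{Z-t'}$ and $e^{t'-Z}$ have tilted mean at most $16\sqrt e$. The event $|Z-t'|<5$ therefore has tilted probability at least $1/2$. Undoing the tilt gives it probability at least $\frac18e^{-t'^2/2-5t'}$, which implies (12).

For (13), combine (11) with $\psi_v^2\le Ce^{|Z|}$ and $\mathbb 1\{|Z|>t-2\}\le e^{t(|Z|-t+2)}$. Inequality (14) is Chernoff's bound with $t=\pm3$.

#### B.4.3 Information requires out-of-range doses

Include the random seed in the initial history. Given the past, $A_i$ is then a function of $X_i$. Put $J=\lceil\sqrt{2\log(N/V)}\rceil$. Define the *level* of a dose $a$ as the largest $j\in\{1,\dots,J\}$ with $a-1/3\ge\varepsilon j^k$, or as 0 if there is none. Let $B_{i,j}$ be the set of $x\in\mathcal G$ that would receive a dose of level $j$ at time $i$. It is determined by the past.

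Suppose that $P(B_{i,j})\ge N^{-2}$ and that $v$ is typical for $B_{i,j}$. By (10), the two curves can differ at the chosen dose only if $|Z|>\underline\gamma_k^{1/2}j-2$. Using (9) and (13) with $t=\lfloor\underline\gamma_k^{1/2}j\rfloor$,

$$\mathrm E_P\{\operatorname{kl}(\mu_v,\mu_0)\mid B_{i,j}\}\le C\varepsilon^2e^{-\underline\gamma_kj^2/2+4j}. \tag{15}$$

If $j<J$ and $Z>j+1$, the dose is below $f_L$. By (12),

$$P\{A_i\notin I(X_i)\mid B_{i,j}\}\ge c\,e^{-j^2/2-11j}. \tag{16}$$

For $j<J$, the left side of (15) is therefore at most $C\varepsilon^2e^{(1-\underline\gamma_k)J^2/2+15J}$ times the left side of (16).

At the end of the trial, also define

$$B^+=\{x\in\mathcal G:\widehat f_L(x)\ge1/3+(3^k+3)\varepsilon\},\qquad B^-=\mathcal G\setminus B^+.$$

Let $E_v$ be the event that $v$ is atypical for at least one of the sets $B_{i,j},B^+,B^-$ having probability at least $N^{-2}$.

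Write $\mathbb P_v$ and $\mathbb P_0$ for the laws of the trial under $\mu_v$ and $\mu_0$. On every history, Lemma B.1 and $d\ge C\log^3N$ show that $E_v$ occurs for at most a fraction $e^{-m}$ of the directions, where $m=cd/\log^2N\ge8$. We can therefore fix $v$ with

$$\mathbb P_0(E_v)\le e^{-m}.$$

Let $\widetilde{\mathbb P}$ generate responses from $\mu_v$ before the first round containing such an atypical set, and from $\mu_0$ from that round on. The laws $\widetilde{\mathbb P}$ and $\mathbb P_v$ agree until $E_v$ occurs, so $\widetilde{\mathbb P}(E_v)=\mathbb P_v(E_v)$.

Apply the chain rule for relative entropy. Use (15)–(16) and the budget $V$ for levels below $J$, and use (15) for level $J$. By (9), the sets of probability below $N^{-2}$ and $\mathcal G^c$ together contribute at most 1. Thus

$$\begin{aligned}\operatorname{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P_0)&\le1+C\varepsilon^2\big\{Ve^{(1-\underline\gamma_k)J^2/2+15J}+Ne^{-\underline\gamma_kJ^2/2+4J}\big\}\\&\le1+C\varepsilon^2e^{16J}N(V/N)^{\underline\gamma_k}\\&\le1+C\varepsilon^2N^{1-\gamma}V^\gamma.\end{aligned}$$

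The last step uses $e^{16J}\le C(N/V)^{\underline\gamma_k-\gamma}$.

By data processing, $m\,\widetilde{\mathbb P}(E_v)\le\operatorname{KL}(\widetilde{\mathbb P}\|\mathbb P_0)+\log2$. Hence $\mathbb P_v(E_v)\le1/2$ if we take

$$\varepsilon^2=c\min\Big\{d^{-k},\ \frac{d}{N^{1-\gamma}V^\gamma\log^2N}\Big\}$$

with $c$ sufficiently small.

Finally, one of $B^+$ and $B^-$ has probability at least $1/3$. The error $|\widehat f_L-f_L|$ is at least $\varepsilon$ on $B^+\cap\{|Z|\le3\}$ and on $B^-\cap\{Z>7\}$. Outside $E_v$, inequalities (5), (12) and (14) therefore give $\mathcal E(\widehat I)\ge c\varepsilon^2$. ∎

### B.5 Proof of Corollary 3

Apply Theorem 1 with budget $V/2$. In both regimes, the pilot has at most $V/2$ patients for large $N$, and $D=d\cdot N^{o(1)}$. In Theorem 2, the second term of the minimum is at most $d/V$, which is at most $d^{-k}$ for large $N$. Now let the exponents in the two theorems approach their common value. ∎

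### B.6 Proof of Theorem 4

Let $\mathcal H$ be the closed Hölder ball, which is compact in supremum norm. Run the pilot over a fixed, sufficiently fine net of $\mathcal H$. With $C\log N$ patients, its excess risk is below any prescribed constant with probability at least $1-N^{-2}$. By (5) and equicontinuity, both estimated bounds then have uniform error at most $b/2$.

Suppose that $\widehat f\in\mathcal H$ satisfies $\|\widehat f-f_L\|_\infty\le\varepsilon\le b/2$. Put $\Delta=\lambda\varepsilon/(20L)$. Partition $\mathcal X$ into cubes of side comparable to $\varepsilon^{1/\beta}$ on which $\widehat f-f_L$ oscillates by at most $\Delta$. For $\beta\le1$ this is possible by the Hölder condition. For $\beta>1$ it follows from the Landau–Kolmogorov interpolation inequality, which gives $\|\nabla(\widehat f-f_L)\|_\infty\le C\varepsilon^{1-1/\beta}$.

In each cube, dose at $\widehat f+u$, starting from $u=\varepsilon$. Use batches of $C\Delta^{-2}\log N$ patients. By Hoeffding's inequality, each batch average of $R-\alpha$ is within $L\Delta$ of its mean, except with probability $N^{-4}$. When the slack is nonnegative, that mean lies between $\lambda$ times the smallest slack in the cube and $L$ times the largest. There are two cases.

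- If the average exceeds $3L\Delta$, the largest slack exceeds $2\Delta$, so the smallest exceeds $\Delta$. Decrease $u$ by $\Delta$. The slack remains nonnegative.
- Otherwise, the smallest slack is at most $4L\Delta/\lambda$, so the largest is at most $\varepsilon/4$. Keep $u$ fixed for the rest of the epoch.

Each cube needs at most $2\varepsilon/\Delta+1$ batches, which is a constant. By Assumption 1 and Chernoff's bound, all cubes finish within $C\varepsilon^{-2-d/\beta}\log N$ patients, except with probability $N^{-3}$. A nearest point of $\mathcal H$ to the resulting rule, in supremum norm, has error at most $\varepsilon/2$.

Treat the upper bound in the same way, halve $\varepsilon$, and repeat. The epoch lengths grow geometrically, so the final accuracy satisfies $\varepsilon\le C(\log N/N)^{\beta/(2\beta+d)}$. Return $\widehat I=[\widehat f_L+\varepsilon,\widehat f_U-\varepsilon]$. A union bound and (5) complete the proof. ∎

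## References

Amani, S., Alizadeh, M., and Thrampoulidis, C. (2019). Linear stochastic bandits under safety constraints. *NeurIPS*.

Anbar, D. (1977). A modified Robbins–Monro procedure approximating the zero of a regression function from below. *Annals of Statistics*, 5, 229–234.

Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.

Babb, J., Rogatko, A., and Zacks, S. (1998). Cancer phase I clinical trials: efficient dose escalation with overdose control. *Statistics in Medicine*, 17, 1103–1120.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics*, 102, 159–182.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 335–402.

Camilleri, R., Wagenmaker, A., Morgenstern, J., Jain, L., and Jamieson, K. (2022). Active learning with safety constraints. arXiv:2206.11183.

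Castro, R. and Nowak, R. (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2339–2353.

Chen, G., Li, X., and Yu, M. (2022). Policy learning for optimal individualized dose intervals. *AISTATS*.

Dragazis, S. and Pacchiano, A. (2026). Safety by design: realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755.

Kahn, J., Kalai, G., and Linial, N. (1988). The influence of variables on Boolean functions. *FOCS*.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Liu, C., Yin, M., and Wang, Y.-X. (2023). No-regret linear bandits beyond realizability. *UAI*.

Losalka, A. and Scarlett, J. (2023). Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*.

Mueller, C. and Weissler, F. (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *Journal of Functional Analysis*, 48, 252–283.

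Park, C., Chen, G., and Yu, M. (2023). Personalized two-sided dose interval. arXiv:2302.12479.

Sui, Y., Gotovos, A., Burdick, J., and Krause, A. (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
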